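# Total variation penalized rate models with an unbounded number of recurrent events

Claude

*Autonomous unpublished manuscript*

## Summary

We study the total variation penalized estimators of Bouaziz & Guilloux (2013) in the event-specific Cox and Aalen rate models. We extend their consistency and limit distribution to infinitely many event-specific coefficients, with convergence in bounded variation norm. A second moment condition, whose order cannot be lowered, replaces the bound on the number of events. Neither positivity of the at-risk probabilities nor regularity of the covariate paths is needed. Without any martingale structure, we also prove a finite-sample oracle inequality that allows any number of strata and more covariates than subjects, and we give a matching minimax lower bound. Finally, a reweighted estimator is shown to recover all the change-points.

*Some key words:* Aalen model; Change-point; Cox model; Minimax rate; Recurrent events; Total variation.

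## 1. Introduction

When a patient can relapse many times, a treatment need not act on the tenth relapse as it does on the first. Prentice et al. (1981) allow for this by giving each event number its own Cox model. Rate models, developed by Lin et al. (2000) in multiplicative form and by Scheike (2002) in additive form, leave the dependence between the events of a subject unspecified. Their residual processes are centred, but are not martingales.

Bouaziz & Guilloux (2013) combine the two ideas and penalize the total variation of each coefficient across event numbers. They obtain consistency and a limit distribution of the type found by Knight & Fu (2000). The number $p$ of covariates is fixed, no subject has more than $B$ events, every stratum has positive at-risk probability at all times, and the covariate paths have bounded variation. They leave open the finite-sample behaviour, for lack of a deviation inequality, and the estimation of the change-points.

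For intensity models, finite-sample theory of the lasso is provided by Gaïffas & Guilloux (2012), Huang et al. (2013) and Lin & Lv (2013), using martingale inequalities. Kong & Nan (2014) use empirical processes instead, for a single event and an at-risk probability bounded below. Xia et al. (2023) consider strata sharing one coefficient vector, and Rosenbaum et al. (2024) apply the fused lasso to a baseline intensity. In marginal models, Cai et al. (2005) and Zhao et al. (2018) prove asymptotic oracle properties in slowly growing dimension. We know of no result covering event-specific rates with infinitely many strata.

We extend both theorems of Bouaziz & Guilloux to that case and answer their two open questions. The difficulty is that some risk sets are almost empty at every sample size, so risk-set averages do not converge uniformly. We bound instead the effect of deleting one subject. The inequality with which Ivanisvili et al. (2020) solved Enflo's problem turns this bound into a maximal inequality over all strata. Maurer & Pontil (2019) give a related symmetrization for nonlinear statistics, under Lipschitz conditions.

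Section 2 describes the models and the estimator. The limit theorem is in Section 3, the finite-sample bounds are in Section 4, and change-points are treated in Section 5. Section 6 is a discussion. All proofs are in the Appendix.

## 2. Models and algorithm

### 2.1. Models

Let $N$ be a simple counting process on a finite interval $[0,\tau]$, with $N(0)=0$ and $N(\tau)<\infty$, stopped at the time $T$ of death or censoring. Let $X$ be a jointly measurable covariate process in $\mathbb R^p$. We observe $n\ge2$ independent copies $O_1,\dots,O_n$ of $(N,T,X)$.

The event number $s$ runs over the integers $1\le s\le B$, where $B=\infty$ is allowed. Write $z=(s,t)$. Let $\mathcal Z$ be the set of these pairs, $\mathcal Z_s$ its $s$th stratum, and $dz$ the Lebesgue measure on each stratum. Put $X(z)=X(t)$ and
$$Y(z)=\mathbf 1\{T\ge t,\ N(t-)=s-1\},\qquad y(z)=EY(z),\qquad N(dz)=Y(z)\,dN(t).$$
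The multiplicative and additive models are, respectively,
$$\rho_0(z,x)=\alpha_0(z)\exp\{x^\top\beta_0(s)\},\qquad \rho_0(z,x)=\alpha_0(z)+x^\top\beta_0(s),$$
the rate being nonnegative for subjects at risk. Define
$$A(dz)=Y(z)\rho_0\{z,X(z)\}\,dz,\qquad M=N-A,\qquad Q(dz)=N(dz)+A(dz)+Y(z)\,dz,$$
and let $G=Q(\mathcal Z)$ and $\sigma_q=(EG^q)^{1/q}$.

**Assumption 1.** For every measurable $f\ge0$, $\;E\int f\{z,X(z)\}\,N(dz)=E\int f\{z,X(z)\}\,A(dz)$.

**Assumption 2.** Whenever $Y(z)=1$, we have $|X(z)|_\infty\le1$ and $|X(z)^\top\beta_0(s)|\le R$.

**Assumption 3.** The moment $\sigma_2$ is finite.

Assumption 1 is the integrated form of the rate model under independent censoring; see Lemma A1 of Bouaziz & Guilloux (2013). Their setting satisfies Assumptions 2 and 3 after a rescaling of $X$, under the customary conventions that the variation of $X$, including its initial value, has a deterministic bound and that the baselines are integrable. We use no form of their positivity condition, which cannot hold at $t=0$ for $s\ge2$.

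When $B=\infty$, Assumption 3 reduces to $E\{N(\tau)^2\}<\infty$ in an intensity model. The same is true in any rate model with $\rho_0(z,x)\le s\,a(t)$ for an integrable function $a$.

Throughout, $C$ and $c$ denote positive constants that depend only on $R$.

### 2.2. Inference in the multiplicative model

The criterion is the negative partial log-likelihood
$$L_n(\beta)=\frac1n\sum_i\int\Big[\log\sum_lY_l(z)e^{X_l(z)^\top\beta(s)}-X_i(z)^\top\beta(s)\Big]N_i(dz).$$
In this model we set $w_i(z)=Y_i(z)\exp\{X_i(z)^\top\beta_0(s)\}$ and $J_i=N_i$. With $0/0=0$, the total weight, mean and covariance of the risk set at $z$ are
$$W=\sum_iw_i,\qquad \bar X=\sum_iw_iX_i/W,\qquad \hat v=\sum_iw_i(X_i-\bar X)^{\otimes2}/W.\tag{1}$$

### 2.3. Inference in the additive model

Here we set $w_i=Y_i$ and $J_i(dz)=Y_i(z)\,dz$, and keep the notation (1). The criterion is
$$L_n(\beta)=\frac1n\sum_i\Big[\frac12\int\{(X_i-\bar X)^\top\beta(s)\}^2Y_i\,dz-\int(X_i-\bar X)^\top\beta(s)\,dN_i\Big].$$
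This is half the partial least squares criterion of Bouaziz & Guilloux, so the tuning parameter below is halved too. Every result of the paper holds in both models.

### 2.4. A total-variation penalty

Let $\Delta\beta(1)=\beta(1)$ and $\Delta\beta(s)=\beta(s)-\beta(s-1)$ for $s\ge2$. Let $\mathcal B$ be the Banach space with norm
$$\|\beta\|_{\rm bv}=\sum_{j,s}|\Delta\beta^j(s)|=\sum_j\{|\beta^j(1)|+{\rm TV}(\beta^j)\},$$
which dominates $\sup_s|\beta(s)|_1$. We suppose that $\beta_0\in\mathcal B$. Given a set $F\subset\{(j,1):j\le p\}$ of unpenalized indices, define
$$\hat\beta\in\mathop{\rm argmin}_{\beta\in\mathcal B}\Big\{L_n(\beta)+\ell\sum_{(j,s)\notin F}|\Delta\beta^j(s)|\Big\},\qquad \ell=\lambda_n/n.\tag{2}$$
The largest choice of $F$ gives the estimator of Bouaziz & Guilloux, which we call the original estimator. The choice $F=\emptyset$ also penalizes $\beta(1)$ and is meant for large $p$.

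## 3. Asymptotic results

In this section $p$ and the law of the data are fixed. Define
$$e(z)=\frac{E(wX)}{Ew},\qquad v(z)=\frac{E\{w(X-e)^{\otimes2}\}}{Ew},$$
$$H(s)=E\int_{\mathcal Z_s}v\,dJ,\qquad \Psi(s)=\sum_{r\ge s}\int_{\mathcal Z_r}(X-e)\,dM.$$
Let $\Xi$ be a centred Gaussian sequence with the covariance of $\Psi$. For a sequence of matrices $K(s)$, write $\|u\|_K^2=\sum_su(s)^\top K(s)u(s)$.

**Theorem 1.** *Let $B\le\infty$. Suppose that Assumptions 1–3 hold and that every $H(s)$ is nonsingular. If $B=\infty$, suppose also that $\liminf\lambda_n/\sqrt n>0$.*

*1. If $\lambda_n/n\to0$, then $\hat\beta$ exists with probability tending to one, and $\|\hat\beta-\beta_0\|_{\rm bv}\to0$ in probability.*

*2. If $\lambda_n/\sqrt n\to\lambda_0<\infty$ and $\beta_0$ has finitely many nonzero increments, then $\sqrt n(\hat\beta-\beta_0)$ converges in distribution in $\mathcal B$ to the unique minimizer of*
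$$\begin{aligned}\Lambda(u)={}&\tfrac12\|u\|_H^2-\sum_s\Xi(s)^\top\Delta u(s)\\&+\lambda_0\sum_{(j,s)\notin F}\Big[|\Delta u^j(s)|\,\mathbf 1\{\Delta\beta_0^j(s)=0\}+{\rm sgn}\{\Delta\beta_0^j(s)\}\Delta u^j(s)\Big],\end{aligned}\tag{3}$$
*where ${\rm sgn}(0)=0$. Almost surely, this minimizer has finitely many nonzero increments.*

For finite $B$, this gives Theorems 1 and 2 of Bouaziz & Guilloux without positivity or path regularity. Their Gaussian vectors are, up to sign, $\xi(s)=\Xi(s)-\Xi(s+1)$, with $\Xi(B+1)=0$. The variance computation in their proof treats these vectors as uncorrelated. That is right for intensity models but not for rate models: in the example proving Proposition 1 below, taken with a constant number of events, the $\xi(s)$ are all equal.

For $B=\infty$, part 2 gives the rate $n^{-1/2}$ uniformly over all event numbers, including those that no subject in the sample has reached. The next result shows that no moment of lower order would suffice.

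**Proposition 1.** *Take any distribution on the positive integers with finite mean and infinite variance. There is a law with $p=1$, $B=\infty$, $\beta_0=0$ and every $H(s)>0$, satisfying Assumptions 1 and 2, under which $N(\tau)$ has this distribution and no choice of $\lambda_n$ makes the original estimator satisfy $\sup_s|\hat\beta(s)|=O_P(n^{-1/2})$.*

## 4. Finite-sample results

Now $n$, $p$ and $B$ are arbitrary. The score, the observed information and the expected information are
$$U_n(s)=\frac1n\sum_i\int_{\mathcal Z_s}(X_i-\bar X)\,dM_i,\qquad \hat H_n(s)=\frac1n\sum_i\int_{\mathcal Z_s}\hat v\,dJ_i,\qquad H_n(s)=E\hat H_n(s).$$
Lemma A1 shows that
$$cH_n(s)\preceq E\int_{\mathcal Z_s}\min(1,ny)\,v\,dJ\preceq CH_n(s).\tag{4}$$
Thus $H_n$ is comparable to $H$, except that it discounts the times at which fewer than one subject is expected to be at risk.

For a sequence $f$ of vectors or matrices, let $\|f\|_*=\sup_s|\sum_{r\ge s}f(r)|_\infty$, where $|\cdot|_\infty$ is the largest absolute entry. For a finite set $S$ of pairs $(j,s)$, let
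$$a(S)=\sum_{(j,s)\notin S}|\Delta\beta_0^j(s)|,\qquad \Gamma_n(S)=\sup_{u\in\mathcal B}\frac{\{\sum_{(j,s)\in S}|\Delta u^j(s)|\}^2}{\|u\|_{H_n}^2}.$$
If $H_n(s)\succeq h_sI$, the Cauchy–Schwarz inequality gives, with $1/h_0=0$,
$$\Gamma_n(S)\le2\sum_{(j,s)\in S}(1/h_s+1/h_{s-1}).\tag{5}$$

**Theorem 2.** *Suppose that Assumptions 1–3 hold. Let $q\ge2$ be an integer, let $\delta\in(0,1)$, and take*
$$\lambda_n\ge C\sqrt n\,\{\sigma_2\sqrt{\log(2p)}+q^{3/2}\sigma_q\delta^{-1/q}\}.$$
*The following statements hold together with probability at least $1-\delta$.*

*1. We have $\max(\|U_n\|_*,\|\hat H_n-H_n\|_*)\le\ell/2$.*

*2. For every finite $S\supset F$ and every $b>0$ such that $r=8a(S)+16e^{2b}\ell\,\Gamma_n(S)<b$, the minimum in (2) is attained, and every minimizer satisfies*
$$e^{-2b}\|\hat\beta-\beta_0\|_{H_n}^2+\ell\,\|\hat\beta-\beta_0\|_{\rm bv}\le\ell r.\tag{6}$$

Part 1 is a deviation inequality of the kind that Bouaziz & Guilloux ask for. It contains no factor in $B$, not even a logarithm. If $G\le g$ and $x\ge2$, the choice $q=\lceil x\rceil$ bounds both norms by $Cgn^{-1/2}\{\sqrt{\log(2p)}+x^{3/2}\}$ with probability $1-e^{-x}$.

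In part 2, suppose that $S$ contains all the nonzero increments and that the $h_s$ in (5) are bounded below. For bounded $\sigma_2$ and the smallest admissible $\lambda_n$ with $q=2$, the squared error is of order $|S|\log(2p)/n$ once $|S|^2\log(2p)/n$ is small. Nothing is required of the information in the other strata.

We next show that the rate given by (6) under a variation constraint cannot be improved. Take $\tau=2$. Let $\mathcal P(V)$ be the class of laws satisfying Assumptions 1–3 with $R=1$, $\sigma_2\le10$ and $\|\beta_0\|_{\rm bv}\le V$. Let $\mathcal P_1(V)$ be the subclass on which $H_n(1)\succeq hI$, where $h>0$ is a sufficiently small absolute constant.

**Theorem 3.** *Let $2\le B\le\infty$ and $\epsilon_n=\{\log(2p)/n\}^{1/2}\le V\le1$.*

*1. For each $\delta\in(0,1)$ there are constants $K$ and $K'$, depending only on $\delta$, such that the estimator with $F=\emptyset$ and $\ell=K\epsilon_n$ satisfies*
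$$\inf_{P\in\mathcal P(V)}P\big(\|\hat\beta-\beta_0\|_{H_n}^2\le K'V\epsilon_n\big)\ge1-\delta.$$
*The original estimator satisfies the same bound on $\mathcal P_1(V)$ if $V\ge K'p\epsilon_n$.*

*2. Every estimator $\check\beta$ satisfies*
$$\sup_{P\in\mathcal P_1(V)}P\big(\|\check\beta-\beta_0\|_{H_n}^2\ge cV\epsilon_n\big)\ge1/2.$$

The minimax squared error is therefore of exact order $V\{\log(2p)/n\}^{1/2}$. For $V=1$ it is of order $n^{-1/2}$, not $n^{-1}$, even with one covariate and two events. Under the least favourable laws, the variance of $M(\mathcal Z_2)$ far exceeds $EN(\mathcal Z_2)$, whereas the two are equal in an intensity model.

## 5. Change-point detection

Let $S_0=F\cup\{(j,s):\Delta\beta_0^j(s)\ne0\}$ be finite. Theorem 2 with $S=S_0$ gives a finite-sample guarantee: if all nonzero increments exceed $2r$ in absolute value, they are located exactly where $|\Delta\hat\beta^j(s)|>r$.

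Bouaziz & Guilloux examine by simulation a second step based on the reweighting of Candès et al. (2008). We take it in the form
$$\tilde\beta\in\mathop{\rm argmin}_{\beta\in\mathcal B}\Big\{L_n(\beta)+\frac{\mu_n}{n}\sum_{(j,s)\notin F}\frac{|\Delta\beta^j(s)|}{|\Delta\hat\beta^j(s)|+n^{-1/2}}\Big\}.$$
Let $\Omega$ be the covariance matrix of $\{\Xi^j(s)\}_{(j,s)\in S_0}$. Let $\mathbf H$ be the matrix indexed by $S_0$ whose entry at $(j,s),(k,s')$ is $\sum_{r\ge\max(s,s')}H^{jk}(r)$.

**Theorem 4.** *Suppose that one of the following holds.*

*(a) The conditions of part 2 of Theorem 1 are met.*

*(b) The covariates are the first $p=p_n\to\infty$ terms of a fixed sequence. The underlying law, $F$ and the nonzero increments of $\beta_0$ do not depend on $n$. Assumptions 1–3 hold, $\limsup\Gamma_n(S_0)<\infty$, and $\ell=K\epsilon_n$ for a fixed $K\ge C\sigma_2$.*

*If $\mu_n/\log(2p)\to\infty$ and $\mu_n/\sqrt n\to0$, then with probability tending to one $\tilde\beta$ is unique and*
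$$\{(j,s)\notin F:\Delta\tilde\beta^j(s)\ne0\}=S_0\setminus F.$$
*Moreover, $\sqrt n(\Delta\tilde\beta-\Delta\beta_0)_{S_0}$ converges in distribution to $\mathcal N(0,\mathbf H^{-1}\Omega\mathbf H^{-1})$.*

This is an oracle property of the kind proved by Zou (2006) for the adaptive lasso, here with infinitely many candidate change-points. Case (b) allows $\log p=o(\sqrt n)$.

## 6. Discussion

The tuning $\lambda_n\asymp\sqrt n$ that gives a limit distribution for fixed $p$ is also minimax optimal under a variation constraint. It fuses the poorly observed strata by itself, so the analyst need not choose a last event number.

Several limitations remain. The limit distribution requires finitely many changes, although consistency and the oracle inequality do not. The constants in (6) are not optimized, and we do not claim that the power $x^{3/2}$ in the deviation bound is the best possible. Theorem 3 concerns the second moment class, and higher moments may permit faster rates. Data-driven tuning is not considered.

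## Appendix: Proofs

### A key relation

Write $\langle f,u\rangle=\sum_sf(s)^\top u(s)$. Summation by parts gives
$$|\langle f,u\rangle|\le\|f\|_*\|u\|_{\rm bv},\qquad \Big|\sum_su(s)^\top K(s)u(s)\Big|\le\|K\|_*\|u\|_{\rm bv}^2.\tag{A1}$$

**Lemma A1.** *Under Assumptions 1–3, $\nabla L_n(\beta_0)=-U_n$, $EU_n=0$, and (4) holds. If $\|u\|_{\rm bv}\le b$, then*
$$\tfrac12e^{-2b}\|u\|_{\hat H_n}^2\le L_n(\beta_0+u)-L_n(\beta_0)+\langle U_n,u\rangle\le\tfrac12e^{2b}\|u\|_{\hat H_n}^2.\tag{A2}$$
*For every $u\in\mathcal B$,*
$$\|\nabla L_n(\beta_0+u)+U_n\|_*\le\Big(n^{-1}\sum_iG_i\Big)\sup_s|u(s)|_1.\tag{A3}$$
*In place of Assumption 3, it is enough that $EG<\infty$.*

*Proof.* The measure $\sum_i(X_i-\bar X)\,dA_i$ vanishes in the multiplicative model. In the additive model it equals $\sum_iY_i(X_i-\bar X)^{\otimes2}\beta_0(s)\,dz$. This gives the gradient. Given the other subjects, $X_i-\bar X$ is a bounded function of $\{z,X_i(z)\}$ on $\{Y_i=1\}$. Assumption 1 then gives $EU_n=0$.

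The Hessian is block diagonal. Its blocks at $\beta_0$ are the $\hat H_n(s)$, and at any point the entries of block $s$ are bounded by $n^{-1}\sum_iJ_i(\mathcal Z_s)$. This gives (A3).

If two probability measures have a density ratio in $[1/K,K]$, their covariance matrices are within a factor $K$ of each other, because a variance is a minimal mean square. In the multiplicative model, moving from $\beta_0$ to $\beta_0+xu$ with $0\le x\le1$ changes the normalized weights by factors in $[e^{-2b},e^{2b}]$. In the additive model the Hessian is constant. Taylor's formula now gives (A2).

By Assumption 1 applied conditionally, $H_n(s)=\int_{\mathcal Z_s}E(\hat vY_1g_1)\,dz$, where $g_1=\rho_0(z,X_1)$ in the multiplicative model and $g_1=1$ in the additive model. In both cases $g_1$ is within a factor $e^R$ of a function of $z$ alone. Up to constant factors, we may also replace $\hat v$ and $v$ by their unweighted versions.

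Given the risk set, of size $\bar Y=\sum_iY_i\ge1$, the unweighted $\hat v$ has mean $(1-1/\bar Y)\,{\rm var}(X\mid Y=1)$. Finally, $E(1-1/\bar Y\mid Y_1=1)$ lies between $\{1-(1-y)^{n-1}\}/2$ and $1-(1-y)^{n-1}$, both of which are comparable to $\min(1,ny)$. This proves (4). $\square$

### The effect of deleting one subject

Define the measure
$$\hat Q_k(dz)=\frac{Y_k(z)}{\bar Y(z)}\sum_{i\ne k}Q_i(dz).$$
The next lemma takes the place of the positivity condition.

**Lemma A2.** *For every measurable $I\subset\mathcal Z$ and every integer $q\ge2$,*
$$\|\hat Q_1(I)\|_{L^q}\le Cq\,\|Q(I)\|_{L^q}.$$

*Proof.* We may suppose that $x=\|Q(I)\|_{L^q}$ is finite. If $L$ is binomial with parameters $m$ and $y$, then
$$E(1+L)^{-q}\le E\frac{q!}{(L+1)\cdots(L+q)}\le\frac{q!}{(m+1)\cdots(m+q)y^q}\le\Big\{\frac q{(m+1)y}\Big\}^q.\tag{A4}$$
Put $\kappa=\min\{1,2q/(ny)\}$, $\zeta_i=\int_IY_1\kappa\,dQ_i$ and $\zeta=\sum_{i\ge2}\zeta_i$. We claim that $E\hat Q_1(I)^q\le E\zeta^q$. This is clear if $q>n/2$, since then $\kappa=1$.

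Otherwise, expand $\hat Q_1(I)^q$ as a sum over $i_1,\dots,i_q\ge2$ of integrals in $z_1,\dots,z_q$. For each term choose $n-1-q$ subjects outside $\{1,i_1,\dots,i_q\}$, and let $L(z)$ count those at risk at $z$. Then $Y_1/\bar Y\le Y_1/(1+L)$. The chosen subjects are independent of $O_1,O_{i_1},\dots,O_{i_q}$, and Hölder's inequality and (A4) give
$$E\prod_{l=1}^q\{1+L(z_l)\}^{-1}\le\prod_{l=1}^q\kappa(z_l).$$
Summing the terms proves the claim.

The mean measure of $Q$ is $y\bar\rho\,dz$, where $\bar\rho=1+2E\{\rho_0(z,X)\mid Y=1\}$. In either model, Assumption 2 gives $Y_1\bar\rho\,dz\le CQ_1(dz)$. Since $n\kappa y\le2q$,
$$m_1:=\sum_{i\ge2}E(\zeta_i\mid O_1)\le Cq\,Q_1(I),\qquad \sum_{i\ge2}E\zeta_i^q\le nE\Big\{Q_2(I)^{q-1}\int_Iy\kappa\,dQ_2\Big\}\le2qx^q.$$
For $a,b\ge0$ we have $(a+b)^{q-1}\le(qa)^{q-1}+3b^{q-1}$. Apply this with $a=\zeta_i$ and $b=\zeta-\zeta_i$, which are independent given $O_1$. We obtain
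$$E\zeta^q=\sum_iE(\zeta_i\zeta^{q-1})\le2(qx)^q+3E(m_1\zeta^{q-1})\le2(qx)^q+Cqx\|\zeta\|_{L^q}^{q-1}.$$
Hence $\|\zeta\|_{L^q}\le Cqx$. $\square$

A superscript $(k)$ will indicate that subject $k$ is deleted, the normalization $1/n$ being kept. Let $\pi_k=w_k/W\le e^{2R}Y_k/\bar Y$. Wherever another subject is at risk,
$$\bar X-\bar X^{(k)}=\pi_k(X_k-\bar X^{(k)}),\qquad \hat v=(1-\pi_k)\hat v^{(k)}+\pi_k(1-\pi_k)(X_k-\bar X^{(k)})^{\otimes2}.$$
Thus $|\hat v-\hat v^{(k)}|_\infty\le5\pi_k$ there, and
$$n\{U_n-U_n^{(k)}\}(s)=\int_{\mathcal Z_s}(X_k-\bar X)\,dM_k-\sum_{i\ne k}\int_{\mathcal Z_s}\pi_k(X_k-\bar X^{(k)})\,dM_i.\tag{A5}$$
Since $|M_i|\le Q_i$ and $J_i\le Q_i$, it follows that
$$|\{U_n-U_n^{(k)}\}(s)|_\infty+|\{\hat H_n-\hat H_n^{(k)}\}(s)|_\infty\le Cn^{-1}(Q_k+\hat Q_k)(\mathcal Z_s).\tag{A6}$$

### A maximal inequality

We use two published results. The first is Theorem 1.2 of Ivanisvili et al. (2020). Let $f$ map $\{-1,1\}^n$ into a normed space, and let $\varepsilon$ be uniform on the cube. Let $D_kf(\varepsilon)$ be half the difference between $f(\varepsilon)$ and its value after reversing $\varepsilon_k$. Then
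$$E\|f(\varepsilon)-Ef(\varepsilon)\|\le\frac\pi2\int E\Big\|\sum_k\delta_k(t)D_kf(\varepsilon)\Big\|\,\mu(dt).\tag{A7}$$
Here $\mu$ is a probability measure and, for each $t$, the $\delta_k(t)$ are independent centred variables of variance one, independent of $\varepsilon$.

The second follows from Theorem 2 of Boucheron et al. (2005) and Minkowski's inequality. If $Z$ is a function of independent variables and $Z^{(k)}$ does not depend on the $k$th, then for $q\ge2$,
$$\|Z-EZ\|_{L^q}^2\le Cq\sum_k\|Z-Z^{(k)}\|_{L^q}^2.\tag{A8}$$
For $q=2$ this is, up to the constant, the Efron–Stein inequality.

For a sequence $f$ in $\mathbb R^d$, write $[f]=\max_{j\le d}\sum_s|f^j(s)|$, so that $\|f\|_*\le[f]$.

**Lemma A3.** *Let $\Phi=\Phi(O_1,\dots,O_n)$ be a sequence in $\mathbb R^d$ with $E[\Phi]<\infty$, and let $\Phi^{(k)}$ not depend on $O_k$. Then*
$$E\|\Phi-E\Phi\|_*\le C\Big\{\log(2d)\sum_kE\big([\Phi-\Phi^{(k)}]^2\big)\Big\}^{1/2}.$$

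*Proof.* We first show that, for fixed sequences $f_k$ and independent centred variables $\delta_k$ of variance one,
$$E\Big\|\sum_k\delta_kf_k\Big\|_*\le C\gamma\sqrt{\log(2d)},\qquad \gamma^2=\sum_k[f_k]^2.\tag{A9}$$
Suppose first that the multipliers are standard Gaussian variables $g_k$. By separating positive and negative parts, we may take $f_k\ge0$. Fix $j$, and put $t_k(s)=\sum_{r\ge s}f_k^j(r)$ and $\phi(s)=\sum_k[f_k]t_k(s)\in[0,\gamma^2]$. All the $t_k$ are nonincreasing, so
$$\sum_k\{t_k(s)-t_k(s')\}^2\le|\phi(s)-\phi(s')|.$$
The Sudakov–Fernique comparison with Brownian motion on $[0,\gamma^2]$ gives $E\sup_s\{\pm\sum_kg_kt_k(s)\}\le\gamma$ for each sign. The $2d$ suprema so obtained are $\gamma$-Lipschitz functions of $g$. By Gaussian concentration, their maximum has mean at most $\gamma\{1+\sqrt{2\log(2d)}\}$.

For general multipliers, symmetrization bounds the left side of (A9) by $\sqrt{2\pi}\,E\|\sum_kg_k\delta_kf_k\|_*$. Applying the Gaussian case given $\delta$, and then Jensen's inequality, proves (A9).

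Now take an independent copy $O'$ of the sample. Let $f(\varepsilon)$ be $\Phi$ evaluated with $O_k$ where $\varepsilon_k=1$ and with $O_k'$ elsewhere. Given $\varepsilon$, the sequences $f(\varepsilon)$ and $f(-\varepsilon)$ are independent copies of $\Phi$. Hence
$$E\|\Phi-E\Phi\|_*\le E\|f(\varepsilon)-f(-\varepsilon)\|_*\le2E\|f(\varepsilon)-E_\varepsilon f\|_*.$$
Apply (A7) given the two samples, and then (A9) given also $\varepsilon$. The two values of $f$ in $D_kf$ share the same $\Phi^{(k)}$, so $E([D_kf]^2)\le E([\Phi-\Phi^{(k)}]^2)$. Jensen's inequality completes the proof. $\square$

**Lemma A4.** *For $m\ge0$, let $Z_m$ be the larger of $\|U_n\mathbf 1(s>m)\|_*$ and $\|(\hat H_n-H_n)\mathbf 1(s>m)\|_*$. Then*
$$EZ_m\le C\sqrt{\frac{\log(2p)}n}\,\Big\|\sum_{s>m}Q(\mathcal Z_s)\Big\|_{L^2},\qquad \|Z_0-EZ_0\|_{L^q}\le\frac{Cq^{3/2}\sigma_q}{\sqrt n}$$
*for every integer $q\ge2$.*

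*Proof.* Let $\Phi(s)$, for $s>m$, collect the $p+p^2$ entries of $U_n(s)$ and $\hat H_n(s)$. Then $Z_m=\|\Phi-E\Phi\|_*$. By (A6) and Lemma A2,
$$\big\|[\Phi-\Phi^{(k)}]\big\|_{L^q}\le\frac{Cq}n\Big\|\sum_{s>m}Q(\mathcal Z_s)\Big\|_{L^q}.$$
Lemma A3 gives the first bound. The second is (A8) with $Z^{(k)}=\|\Phi^{(k)}-E\Phi\|_*$. $\square$

### Two technical lemmas

The first lemma shows that the usual expansion in score residuals (Lin & Wei, 1989; Lin et al., 2000) remains valid without positivity.

**Lemma A5.** *Fix $p$ and a law satisfying Assumptions 1–3. Put $\Xi_n(s)=\sqrt n\sum_{r\ge s}U_n(r)$. Then $\Xi_n$ converges in distribution to $\Xi$ in the space $c_0$ of sequences tending to zero, with the supremum norm. Moreover $\|H_n-H\|_*\to0$, and $\|\hat H_n-H\|_*\to0$ in probability.*

*Proof.* Fix $\eta>0$ and let $I_\eta=\{z:y(z)\ge\eta\}$. Constants in $O(\cdot)$ may depend on $\eta$ but not on $z$. Condition on $O_1,O_2$, and consider $z\in I_\eta$ with $Y_1(z)+Y_2(z)\ge1$.

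By (A4), $n/W$ is bounded in conditional $L^4$. The three averages
$$W/n-Ew,\qquad n^{-1}\sum_iw_i(X_i-e),\qquad n^{-1}\sum_iw_i\{(X_i-e)^{\otimes2}-v\}$$
are $O(n^{-1/2})$ in conditional $L^4$. Therefore $n/W-1/Ew$, $\bar X-e$ and $\hat v-v$ are $O(n^{-1/2})$ in conditional $L^2$. When $Y_2(z)=1$, so are $\bar X^{(1)}-e$ and
$$\vartheta=n\pi_1(X_1-\bar X^{(1)})-\chi,\qquad\text{where }\chi=w_1(X_1-e)/Ew.$$
If $k\in\{1,2\}$ and an integrand $g$ has such a bound on $I_\eta\cap\{Y_k=1\}$, then
$$E\Big(\int_{I_\eta}|g|\,dQ_k\Big)^2\le E\Big(G_k\int_{I_\eta}|g|^2\,dQ_k\Big)=O(1/n).\tag{A10}$$

Fix $s$, and let $Z$ be a coordinate of $\sqrt n\,\Xi_n(s)-\sum_i\Psi_i(s)$. It has mean zero. By (A5), $Z-Z^{(1)}$ is the corresponding coordinate of
$$-\int(\bar X-e)\,dM_1-\sum_{i\ge2}\int\pi_1(X_1-\bar X^{(1)})\,dM_i,$$
the integrals being over the strata $r\ge s$.

On $I_\eta$, write the second integrand as $(\chi+\vartheta)/n$. The contributions of $\bar X-e$ and $\vartheta$ are $O(n^{-1/2})$ in $L^2$, by (A10), exchangeability and Minkowski's inequality. So is that of $\chi$, because $\chi$ is bounded on $I_\eta$ and its integrals against the $M_i$ are independent and centred given $O_1$.

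By Lemma A2, the contribution of the complement of $I_\eta$ has $L^2$ norm at most $C\|Q(y<\eta)\|_{L^2}$. This tends to zero with $\eta$ by dominated convergence, since $Q(y=0)$ has mean zero.

Hence $\|Z-Z^{(1)}\|_{L^2}\to0$, and (A8) gives $EZ^2=o(n)$. The central limit theorem now yields convergence of the finite-dimensional distributions of $\Xi_n$. By Lemma A4, $\sup_nE\sup_{s>m}|\Xi_n(s)|_\infty\to0$ as $m\to\infty$, which gives tightness in $c_0$.

The same splitting shows that $\|H_n-H\|_*\le E\int|\hat v-v|_\infty\,dQ_1\to0$. Lemma A4 gives the last assertion. $\square$

The second lemma is deterministic. It adapts the standard lasso argument, with the localization used by Huang et al. (2013).

**Lemma A6.** *Let $\ell,b>0$, let $S\supset F$ be finite, and put $\ell'=\max(\ell,2\|U_n\|_*)$. Suppose that*
$$\sup_{(j,s)\notin S}\Big|\sum_{s'\ge s}U_n^j(s')\Big|\le\frac\ell2,\qquad be^{-2b}\|\hat H_n-H_n\|_*\le\frac\ell2,$$
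*and that $r=8a(S)+16e^{2b}\Gamma_n(S)\ell'^2/\ell<b$. Then the minimum in (2) is attained, and every minimizer satisfies (6) with this $r$.*

*Proof.* Let $D(u)$ be the criterion in (2) at $\beta_0+u$ minus its value at $\beta_0$. Let $x_1$ and $x_2$ be the sums of $|\Delta u^j(s)|$ over $S$ and over its complement. If $\|u\|_{\rm bv}\le b$, then (A1), (A2) and summation by parts give
$$\begin{aligned}D(u)&\ge\tfrac12e^{-2b}\|u\|_{H_n}^2-\tfrac\ell4(x_1+x_2)-\tfrac{\ell'}2x_1-\tfrac\ell2x_2+\ell\{x_2-x_1-2a(S)\}\\&\ge\tfrac12e^{-2b}\|u\|_{H_n}^2+\tfrac\ell4\|u\|_{\rm bv}-2\ell'x_1-2\ell a(S).\end{aligned}$$
By the definition of $\Gamma_n(S)$,
$$2\ell'x_1\le\tfrac14e^{-2b}\|u\|_{H_n}^2+4e^{2b}\ell'^2\Gamma_n(S).$$
Therefore
$$4D(u)\ge e^{-2b}\|u\|_{H_n}^2+\ell(\|u\|_{\rm bv}-r).$$
In particular $D>0$ on the sphere of radius $b$. As $D$ is convex and $D(0)=0$, every $u$ with $D(u)\le0$ lies inside that sphere and satisfies (6).

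Only finitely many strata are occupied in the sample. Making $\beta$ constant beyond the last of them leaves $L_n$ unchanged and does not increase the penalty. The minimization thus reduces to a compact subset of a finite-dimensional space, and the minimum is attained. $\square$

### Proof of Theorem 1

*Proof of 1.* Suppose first that $B<\infty$. By Lemma A5, there is a constant $k>0$ such that, with probability tending to one,
$$D(u)\ge k\|u\|_{\rm bv}^2-(\|U_n\|_*+\ell)\|u\|_{\rm bv}\qquad(\|u\|_{\rm bv}\le1).$$
Convexity gives existence and $\|\hat\beta-\beta_0\|_{\rm bv}=O_P(n^{-1/2}+\ell)$.

Now let $B=\infty$ and fix $\delta>0$. By Lemma A4, both $\|U_n\|_*$ and $\|\hat H_n-H_n\|_*$ are $O_P(\ell)$. For every sufficiently small $b$, the second condition of Lemma A6 therefore holds with probability at least $1-\delta$ for large $n$.

Fix such a $b$ and take $S=\{(j,s):s\le m\}$. For $m$ large, $8a(S)<b/2$, and by Lemma A4 the first condition also holds with probability at least $1-\delta$ for large $n$. By (5) and Lemma A5, $\Gamma_n(S)=O(1)$, so $r=8a(S)+O_P(\ell)$. Lemma A6 gives existence and $\|\hat\beta-\beta_0\|_{\rm bv}\le r<b$ with probability at least $1-2\delta-o(1)$. This proves part 1.

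*Proof of 2.* Put $u_n=\sqrt n(\hat\beta-\beta_0)$. In the argument above we can now take $a(S)=0$, so $\|u_n\|_{\rm bv}=O_P(1)$ for both finite and infinite $B$.

For $x\in c_0$, let $\Lambda(u;x)$ be (3) with $x$ in place of $\Xi$. If $B=\infty$, choose $m\ge1$ beyond the last nonzero increment of $\beta_0$, such that $|x(s)|_\infty\le\lambda_0/2$ for $s>m$. Otherwise take $m=B$. Then
$$\Lambda(u;x)\ge\frac12\sum_{s\le m}u(s)^\top H(s)u(s)-(\|x\|_\infty+\lambda_0)\sum_{s\le m}|\Delta u(s)|_1+\frac{\lambda_0}2\sum_{s>m}|\Delta u(s)|_1.$$
This tends to infinity with $\|u\|_{\rm bv}$, uniformly for $x$ in a compact set.

A minimizing sequence is therefore bounded, and has a subsequence along which every increment converges. Since $x\in c_0$ and $\sum_s|H(s)|_\infty\le EG$, all the terms of $\Lambda$ converge along it to their values at the limit, except possibly the sum of absolute values. That sum is lower semicontinuous by Fatou's lemma. Hence the limit is a minimizer $\hat u(x)$, which is unique by strict convexity.

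If $B=\infty$, then $\lambda_0>0$, so the sum of absolute values must also converge to its value at $\hat u(x)$. Scheffé's lemma gives convergence in norm. Thus, for all $B$, every minimizing sequence converges to $\hat u(x)$ in $\mathcal B$.

It follows that $u_k\to\hat u(x)$ whenever $x_k\to x$, the $u_k$ are bounded, and
$$\Lambda(u_k;x_k)-\min\Lambda(\cdot\,;x_k)\to0.\tag{A11}$$
In particular $\hat u$ is continuous.

By (A1), (A2) and Lemma A5, for every $K$,
$$\sup_{\|u\|_{\rm bv}\le K}|nD(u/\sqrt n)-\Lambda(u;\Xi_n)|\to0$$
in probability. Here we use that no nonzero increment of $\beta_0$ changes sign under the perturbation once $n$ is large. Both $u_n$ and $\hat u(\Xi_n)$ are bounded in probability, so
$$\Lambda(u_n;\Xi_n)-\min\Lambda(\cdot\,;\Xi_n)=o_P(1).$$
By a subsequence argument, (A11) implies $u_k-\hat u(x_k)\to0$ whenever the $u_k$ are bounded and the $x_k$ lie in a compact set. Tightness of $\Xi_n$ then gives $u_n-\hat u(\Xi_n)=o_P(1)$, and the continuous mapping theorem gives the limit distribution.

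Finally, let $B=\infty$. At $\hat u=\hat u(x)$, the derivative of the first two terms of $\Lambda$ with respect to $\Delta u(s)$ is $\sum_{r\ge s}H(r)\hat u(r)-x(s)$. It tends to zero, so its entries are eventually smaller than $\lambda_0$ in absolute value. This forces $\Delta\hat u(s)=0$ for large $s$. $\square$

### Proof of Proposition 1

Take $\tau=1$ and $t_s=1-2^{-s}$. Let $\nu$ have the given distribution, let $\mathcal E$ be standard exponential, and let $X$ be a random sign, all independent. The $s$th event occurs at $t_s-2^{-s}e^{-\mathcal E}$, and censoring occurs at $t_\nu$.

The $s$th event time is uniform on $(t_{s-1},t_s)$. Both models therefore hold with $\beta_0=0$, with $\alpha_0(s,t)=1/(t_s-t)$ on that interval and zero elsewhere. Moreover $N(\tau)=\nu$, $EG<\infty$, $v=1$ wherever $y>0$, and
$$\int_{\mathcal Z_s}(X-e)\,dM=X(1-\mathcal E)\mathbf 1(\nu\ge s).$$
Since $\nu$ is unbounded, every $H(s)$ is positive.

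The total score is
$$n\sum_sU_n(s)=\sum_iX_i(\nu_i-\hat A_i),\qquad \hat A_i=\sum_l\int(Y_i/\bar Y)\,dN_l.$$
For $s\le\nu_1$, the contribution of stratum $s$ to $\hat A_1$ is the Nelson–Aalen estimator from the exponential sample $\{\mathcal E_i:\nu_i\ge s\}$, evaluated at $\mathcal E_1$. Hence $\hat A_1\to\nu_1\mathcal E_1$ in probability. By exchangeability and the law of large numbers, for each $K$,
$$n^{-1}\sum_i\min\{(\nu_i-\hat A_i)^2,K\}\to E\min\{\nu^2(1-\mathcal E)^2,K\}$$
in probability. The limit tends to infinity with $K$, so $d_n^2=n^{-1}\sum_i(\nu_i-\hat A_i)^2\to\infty$ in probability.

The signs $X_i$ are independent of these residuals. The Paley–Zygmund inequality gives
$$P\Big\{\sqrt n\,\Big|\sum_sU_n(s)\Big|\ge d_n/\sqrt2\Big\}\ge1/12.$$
On the other hand, a common shift of all the $\beta(s)$ is not penalized, so the derivative of $L_n$ in that direction vanishes at $\hat\beta$. By (A3), $|\sum_sU_n(s)|\le O_P(1)\sup_s|\hat\beta(s)|$. Thus $\sqrt n\sup_s|\hat\beta(s)|$ is not bounded in probability. $\square$

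### Proof of Theorem 2

*Proof of 1.* By Markov's inequality, $Z_0\le EZ_0+\delta^{-1/q}\|Z_0-EZ_0\|_{L^q}$ with probability at least $1-\delta$. By Lemma A4, the right side is at most $\ell/2$.

*Proof of 2.* On this event $\ell'=\ell$, and the first two conditions of Lemma A6 hold for all $S$ and $b$, since $be^{-2b}\le1$. $\square$

### Proof of Theorem 3

*Proof of 1.* Apply Theorem 2 with $q=2$, $b=9$ and $S=F$. If $F=\emptyset$, then $r\le8V$. For the original estimator, $\Gamma_n(F)\le p/h$ on $\mathcal P_1(V)$, so $r<9V$ when $K'$ is large enough. In both cases (6) gives the result.

*Proof of 2.* Let $\omega=c_1\epsilon_n/V$, where $c_1\le1/16$ is an absolute constant chosen below. Put $\eta=\omega^2$ in the multiplicative model and $\eta=\omega$ in the additive model, and let $\alpha=\eta^{-1/2}$.

Let $\gamma$ be zero or $\pm V/2$ times a coordinate vector. Set $\beta_0(1)=0$ and $\beta_0(s)=\gamma$ for $s\ge2$. According to the model, let $\rho(x)=\alpha\exp(x^\top\gamma)$ or $\rho(x)=\alpha+x^\top\gamma$. Then $\rho/\alpha\in[1/2,2]$ on $\{-1,1\}^p$.

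We define a law $P_\gamma$. Draw $X^\circ$ uniformly from $\{-1,1\}^p$. Independently, draw the first event time $T_1$ with density $1/2$ on $(0,1)$, density $\sqrt\eta$ on $(1,2)$, and the remaining mass at infinity. Put $X(t)=0$ for $T_1<t\le1$, and $X(t)=X^\circ$ otherwise.

A subject with $1<T_1<2$ is called fast. A subject with $T_1<1$ does one of three things at time 1:

- it becomes fast, with probability $\eta/2$;
- it becomes dormant, with probability $2\eta\{\alpha/\rho(X^\circ)-1/4\}$;
- it dies, with the remaining probability.

A dormant subject survives without further events. A fast subject has a second event at $\max(T_1,1)$ plus an independent exponential delay of rate $4\alpha$, and then dies. Follow-up ends at time 2.

In the first stratum the rate is the hazard of $T_1$, which does not depend on $X^\circ$. In the second stratum, both the rate and the covariate vanish before time 1. For $1<t<2$, given $X^\circ$, the probability of being fast and at risk for the second event is
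$$\frac\eta4e^{-4\alpha(t-1)}+\sqrt\eta\int_1^te^{-4\alpha(t-t')}dt'=\frac\eta4.$$
The total at-risk probability is then $\eta\alpha/\rho(X^\circ)$, and the density of second events is $\eta\alpha$. Their ratio is $\rho(X^\circ)$, so Assumption 1 holds. Later strata are empty.

We have $A(\mathcal Z_1)\le\log4$. Dormant subjects contribute at most $(7\eta/4)(2\alpha)^2=7$ to $E\{A(\mathcal Z_2)^2\}$, and fast subjects contribute at most $1/2$. Hence $\sigma_2\le4+\log4+\sqrt{7.5}<10$.

Only the choice between dormancy and death depends on $\gamma$. Bounding the Kullback–Leibler divergence by the chi-squared divergence of this choice gives, in both models,
$${\rm KL}(P_\gamma^n,P_0^n)\le Cn\eta\max_x\{\alpha/\rho(x)-1\}^2\le Cn\omega^2V^2=Cc_1^2\log(2p).$$
Fix $c_1$ so that this is at most $10^{-3}\log(2p)$.

In the first stratum $y\ge1/4$, $v=I$ and $EJ(\mathcal Z_1)\ge1/2$, so (4) shows that $P_\gamma\in\mathcal P_1(V)$. On $\{2\}\times(1,2)$ we have $v\succeq cI$ and $ny\ge n\eta/2\ge c$, and this set has $EJ$-measure at least $\omega/2$. By (4), under every $P_\gamma$,
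$$\|u\|_{H_n}^2\ge c\,\omega\,|u(2)|_2^2.\tag{A12}$$

We now use Theorem 2.5 of Tsybakov (2009). It concerns $L+1\ge3$ laws whose parameters are at mutual distance at least $2x$, and such that the mean divergence of the last $L$ from the first is at most $a\log L$, with $0<a<1/8$. It states that any estimator errs by at least $x$, under one of these laws, with probability at least
$$\frac{\sqrt L}{1+\sqrt L}\Big(1-2a-\sqrt{\frac{2a}{\log L}}\Big).$$
With $L=2p$, $a=10^{-3}$ and $x=V/4$, this probability exceeds $1/2$. By (A12), the squared error is then at least a constant multiple of $\omega V^2=c_1V\epsilon_n$. $\square$

### Proof of Theorem 4

In both cases $\epsilon_n\to0$ and
$$\|U_n\|_*=O_P(\epsilon_n),\qquad \|\hat\beta-\beta_0\|_{\rm bv}=O_P(\epsilon_n).$$
The first bound is Lemma A4. The second follows from Theorem 1 in case (a), and from Theorem 2 with $q=2$, $b=1$ and $\delta=1/\log(2p)$ in case (b).

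Restrict the reweighted criterion to sequences whose increments vanish outside $S_0$. This problem involves a fixed finite set of covariates, to which Lemma A5 applies. Its Hessian at $\beta_0$, in the increments, converges to $\mathbf H$. That matrix is positive definite because $\Gamma_n(S_0)=O(1)$. The penalty weights on $S_0\setminus F$ are $O_P(\mu_n/n)=o_P(n^{-1/2})$.

By (A2), in the variable $\theta=\sqrt n(\Delta\beta-\Delta\beta_0)_{S_0}$, the centred criterion multiplied by $n$ equals
$$\tfrac12\theta^\top\mathbf H\theta-\theta^\top(\Xi_n)_{S_0}+o_P(1),$$
uniformly on bounded sets. By convexity (Hjort & Pollard, 1993), the restricted minimizer $\beta^\circ$ exists with probability tending to one and corresponds to $\theta=\mathbf H^{-1}(\Xi_n)_{S_0}+o_P(1)$. It thus has the stated normal limit, and its increments on $S_0\setminus F$ are nonzero with probability tending to one. It is also unique, since by the proof of Lemma A1 a restricted Hessian that is positive definite at $\beta_0$ is so everywhere.

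By (A3), all derivatives of $L_n$ with respect to the increments, taken at $\beta^\circ$, are uniformly $O_P(\epsilon_n)$. Every penalty weight outside $S_0$ is at least
$$\frac{\mu_n}{n(\|\hat\beta-\beta_0\|_{\rm bv}+n^{-1/2})}.$$
The ratio of this quantity to $\epsilon_n$ tends to infinity in probability, because $\mu_n/\log(2p)\to\infty$. Hence, with probability tending to one, the subgradient conditions outside $S_0$ hold strictly at $\beta^\circ$. By convexity, $\beta^\circ$ then minimizes the full criterion, and every minimizer has zero increments outside $S_0$. Therefore $\tilde\beta=\beta^\circ$. $\square$
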